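# Sharp limits of sparse adaptive Taylor approximation for parametric elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bulk chasing algorithm of Chkifa, Cohen, DeVore and Schwab computes sparse Taylor approximations to diffusion problems with affine coefficients $r\le a\le R$, and attains the rate predicted by a-priori theory. We determine how much of any further sparsity of the solution it can exploit. Let $0<q<p<1$. Assume one of the two standard conditions for $\ell^p$ summability, and suppose that the Legendre coefficients happen to lie in $\ell^q$. We prove that the monotone majorant of the Taylor coefficients lies in $\ell^\tau$ whenever $1/\tau<\omega/q+(1-\omega)/p$. Here $\omega\in(0,1)$ is an extremal constant that depends only on $R/r$ and behaves like $\frac4\pi\sqrt{r/R}$ at high contrast. Under the weighted condition of Bachmayr, Cohen and Migliorati, this threshold is sharp for all $p$, $q$ and $R/r>1$, as shown by examples on the unit square with right hand side in $H^{-1}$. On these examples the algorithm converges at a strictly lower algebraic rate than the best sparse polynomials. In the limit of high rates, the fraction of the best uniform rate that it is guaranteed to attain is exactly $\omega$.

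## 1 Introduction

Sparse polynomial methods replace the solution map $y\mapsto u(y)$ of a parametric PDE by a polynomial with few terms. An adaptive method of this kind can be measured against two standards:

- The a-priori rate, which is guaranteed by the decay of the input data.
- The best rate at which the particular solution can be approximated by polynomials. This rate may be much higher, and detecting it is a main reason for using adaptivity.

The adaptive Taylor algorithm of [3] meets the first standard. This paper quantifies its distance from the second.

The model problem, on a bounded Lipschitz domain $D$, is
$$-\mathrm{div}(a\nabla u)=f,\qquad a=\bar a+\sum_{j\ge1}y_j\psi_j,\qquad y\in U:=[-1,1]^{\mathbb N},$$
with $u(y)\in V:=H^1_0(D)$ and real data $f\in H^{-1}(D)$ and $\bar a,\psi_j\in L^\infty(D)$. We fix $0<r<R$ and always assume $\mathbf{UEA}(r,R)$, that is, $r\le a\le R$ on $D\times U$. Then
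$$\sum_{j\ge 1}|\psi_j|\le\min(\bar a-r,R-\bar a)\le\gamma\bar a,\qquad \gamma:=\frac{R-r}{R+r}.\tag{1.1}$$
We complexify $V$ and give it the norm $\|v\|^2:=\int_D\bar a|\nabla v|^2$.

Let $\mathcal F$ be the set of finitely supported multi-indices, with Kronecker sequences $e_j$. We compare the Taylor series $\sum t_\nu y^\nu$ of $u$ with its Legendre series $\sum u_\nu L_\nu(y)$, where the $L_\nu$ are orthonormal for the uniform probability measure on $U$. Set
$$s(q):=\frac1q-\frac12,\qquad 0<q<2.$$
By Stechkin's lemma, removing the $N$ largest entries of a sequence in $\ell^q$ leaves an $\ell^2$ tail of size $o(N^{-s(q)})$. Conversely, a tail of size $O(N^{-s(q)})$ implies membership in $\ell^{q'}$ for all $q'>q$.

The a-priori theory is summarized by the following result. The first case is due to Cohen, DeVore and Schwab [5], and the second to Bachmayr, Cohen and Migliorati [2].

**Theorem 1.1** *Let $0<p<1$ and assume one of the following conditions:*

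*$(\mathbf A_p)$ The sequence $(\|\psi_j\|_{L^\infty})$ belongs to $\ell^p$.*

*$(\mathbf B_p)$ There are weights $\rho_j>0$ with $\sum_j\rho_j|\psi_j|\in L^\infty(D)$ and $(\rho_j^{-1})\in\ell^{2p/(2-p)}$.*

*Then $(\|t_\nu\|)$ and $(\|u_\nu\|)$ belong to $\ell^p(\mathcal F)$.*

The form of $(\mathbf B_p)$ used in [2] is recovered by replacing $\rho_j$ with $1+\varepsilon\rho_j$.

A nonempty set $\Lambda\subset\mathcal F$ is *monotone* if $\mu\le\nu\in\Lambda$ implies $\mu\in\Lambda$. Its *margin* $\mathcal M(\Lambda)$ consists of the indices $\nu+e_j\notin\Lambda$ with $\nu\in\Lambda$. A sequence $(c_\nu)$ belongs to $\ell^\tau_m$ if its monotone majorant $(\sup_{\mu\ge\nu}|c_\mu|)_\nu$ belongs to $\ell^\tau$. We write
$$e(\Lambda):=\sum_{\nu\in\Lambda}\|t_\nu\|^2,\qquad\sigma(\Lambda):=e(\mathcal F\setminus\Lambda),\qquad \mathrm{err}(\Lambda):=\sup_{y\in U}\Big\|u(y)-\sum_{\nu\in\Lambda}t_\nu y^\nu\Big\|.$$
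The *bulk chasing algorithm* (Algorithm 1 of [3]) has a parameter $0<\theta<1$ and starts from $\Lambda_0=\{0\}$. With $\mathcal M_n:=\mathcal M(\Lambda_n)$, it takes for $\Lambda_{n+1}$ a monotone set of minimal cardinality such that
$$\Lambda_n\subset\Lambda_{n+1}\subset\Lambda_n\cup\mathcal M_n,\qquad e(\Lambda_{n+1}\cap\mathcal M_n)\ge\theta e(\mathcal M_n).\tag{1.2}$$
Under $(\mathbf A_p)$, it is proved in [3] that $\sigma(\Lambda_n)^{1/2}$ decays at rate $s(p)$ and $\mathrm{err}(\Lambda_n)$ at rate $1/p-1$, in terms of $\#\Lambda_n$.

Our goal is to find how far these rates improve when $u$ is sparser than predicted, in the sense that $(\|u_\nu\|)\in\ell^q$ with $q<p$. The answer involves a constant $\omega\in(0,1)$, depending only on $R/r$, and the exponent $\tau^*\in(q,p)$ given by
$$\frac1{\tau^*}=\frac\omega q+\frac{1-\omega}p.\tag{1.3}$$

- Under $(\mathbf A_p)$ or $(\mathbf B_p)$, the two rates above hold with $p$ replaced by any $\tau\in(\tau^*,1)$.
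- For every $\tau<\tau^*$, there is a problem satisfying $(\mathbf B_p)$ whose Legendre coefficients are in $\ell^q$ and whose Taylor coefficients are not in $\ell^\tau$.
- Under the assumptions of [3], if polynomials on monotone sets achieve the uniform rate $s$, then the algorithm achieves every uniform rate below $\omega(s-\frac12)$. No larger constant can replace $\omega$.
- One has $\omega\sim\frac4\pi\sqrt{r/R}$ as $R/r\to\infty$. For nonnegative $\psi_j$, all of the above holds with a constant $\omega_+$, which we identify as the minimum of a planar harmonic measure.

The summability theorems in [2, 4, 5] give the same exponent for both expansions, and the sharpness examples in [2] concern the dependence of that exponent on the $\psi_j$. In finite dimension, coefficient bounds for both expansions lead to subexponential rates [14]. To our knowledge, it was not known that the two summability exponents of one solution can differ under the assumptions of Theorem 1.1, nor that one controls the other.

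The mechanism is that Legendre coefficients see $u$ on a real cube, whereas Taylor coefficients see it on a complex polydisc. Passing from one to the other is a problem of analytic continuation. Power laws for such problems go back to the two-constants theorem, and sharp versions in one variable can be found in [7, 8]. Here we need a version that is uniform in the dimension, and we need a single diffusion problem that saturates it at all scales.

The constant $\omega$ is defined and estimated in §2, and the positive result is proved in §3. Extremal functions are constructed in §4 and built into a diffusion problem in §5. In §6 we bound the actual error of the algorithm from below. Boundary value problems are assumed to be solved exactly, and $c,C$ denote positive constants that may change from line to line.

## 2 The extrapolation exponent

We write $|z|$ for the maximum norm, set $K_d:=[-1,1]^d$, and fix a radius $\bar\rho\in(1,1/\gamma)$. Define
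$$\Sigma_d:=\Big\{b\in\mathbb R^d:\sum_j|b_j|\le\gamma\Big\},\qquad\delta(z):=\min_{b\in\Sigma_d}|1+b\cdot z|,\qquad E_d:=\{z\in\mathbb C^d:\delta(z)>0\}.$$
The function $\delta$ is $\gamma$-Lipschitz and satisfies $1-\gamma|z|\le\delta(z)\le1$. The set $E_d$ is star-shaped about $0$. It is pseudoconvex, because $-\log\delta(z)+|z|^2$ is a plurisubharmonic (psh) exhaustion function. Domains of this kind are the elliptic tubes of [11].

**Definition 2.1** *Let $\mathcal P_d$ be the set of psh functions $v\le0$ on $E_d$ with $v\le-1$ on $K_d$. We set*
$$\omega:=\inf\{-v(z):\ d\ge1,\ v\in\mathcal P_d,\ |z|\le1\}.$$
*Replacing $\Sigma_d$ by $\Sigma_d\cap[0,\infty)^d$ defines $E_d^+$, $\mathcal P_d^+$ and $\omega_+$.*

Let $\Omega$ be a disc, ellipse, strip or half-plane containing $I:=[-1,1]$. We denote by $h_\Omega$ the harmonic measure of $I$ in $\Omega\setminus I$, extended by $1$ on $I$. It is continuous and superharmonic on $\Omega$. The next lemma is a case of the known product property of relative extremal functions. See [10] for background on these functions.

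**Lemma 2.2** *If $v\le0$ is psh on $\Omega^d$ and $v\le-1$ on $K_d$, then $v(z)\le-\min_jh_\Omega(z_j)$.*

**Proof:** Let $\Phi$ map an annulus $\{1<|\zeta|<T\}$ conformally onto $\Omega\setminus I$, with the inner circle corresponding to $I$. Then $h_\Omega(\Phi(\zeta))=1-\log|\zeta|/\log T$. For any angles $\vartheta_j$, the function
$$\zeta\mapsto v\big(\Phi(e^{i\vartheta_1}\zeta),\dots,\Phi(e^{i\vartheta_d}\zeta)\big)$$
is subharmonic and nonpositive, with upper limit at most $-1$ at the inner circle. It is therefore at most $-h_\Omega(\Phi(\zeta))$. Thus $v\le-\kappa$ on $\{h_\Omega=\kappa\}^d$ for $0<\kappa<1$. The maximum principle in each variable extends this bound to $\{h_\Omega\ge\kappa\}^d$. □

**Theorem 2.3** *With $\mathbb S:=\{|\mathrm{Re}\,\zeta|<1/\gamma\}$ and $\mathbb H:=\{\mathrm{Re}\,\zeta>-1/\gamma\}$, one has*
$$0<\min_{|\zeta|\le1}h_{\mathbb S}(\zeta)\le\omega\le\omega_+=\min_{|\zeta|\le1}h_{\mathbb H}(\zeta)\le\frac4\pi\arctan\sqrt{r/R}<1.$$
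*Both $\omega$ and $\omega_+$ are asymptotic to $\frac4\pi\sqrt{r/R}$ as $R/r\to\infty$.*

**Proof:** The inclusion $E_d\subset E_d^+$ gives $\omega\le\omega_+$. Since $\mathbb S^d\subset E_d$ and $\mathbb H^d\subset E^+_d$, Lemma 2.2 gives the lower bounds for $\omega$ and $\omega_+$.

For $z\in E_2^+$, the segment joining $1+\gamma z_1$ to $1+\gamma z_2$ avoids $0$. Hence the principal square root in
$$1+\gamma Z(z)=\Big((1-\gamma^2)\frac{1+\gamma z_1}{1+\gamma z_2}\Big)^{1/2}$$
defines a holomorphic map $Z:E_2^+\to\mathbb H$. It sends $K_2$ into $I$, so $-h_{\mathbb H}\circ Z\in\mathcal P_2^+$. If $|z_1|\le1$ and $z_2=-(z_1+\gamma)/(1+\gamma z_1)$, then $|z_2|\le1$ and $Z(z)=z_1$. This proves the formula for $\omega_+$.

The maximum principle gives $h_{\mathbb H}(\zeta)\le1-\frac2\pi|\arg(1+\gamma\zeta)|$. The largest value of this argument on the unit disc is $\arcsin\gamma$. Therefore $\omega_+\le\frac2\pi\arccos\gamma=\frac4\pi\arctan\sqrt{r/R}$.

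For the asymptotic lower bound, let $\zeta$ minimize $h_{\mathbb S}$ on the unit disc and write $\pi\gamma\zeta/2=X+iY$. By symmetry we may take $Y>0$. The map $\zeta\mapsto w=\sin(\pi\gamma\zeta/2)$ sends the upper half of $\mathbb S$ onto the upper half-plane, and $I$ onto $[-k,k]$ with $k=\sin(\pi\gamma/2)$. Hence $\pi h_{\mathbb S}(\zeta)$ is at least the angle $\vartheta$ under which $[-k,k]$ is seen from $w$. With $X':=\pi/2-|X|$,
$$\cot\vartheta=\frac{|w|^2-k^2}{2k\,\mathrm{Im}\,w}=\frac{\sin^2X+\sinh^2Y-k^2}{2k\cos X\sinh Y}\le\frac{\sinh Y}{2k\sin X'}.$$
As $\gamma\to1$, the upper bound already proved gives $\vartheta\to0$. This forces $X'\to0$, and then $Y\to0$ because $X^2+Y^2\le\pi^2/4$. Moreover $Y/X'\le\gamma/\sqrt{1-\gamma^2}$, since $|\arg(1\pm\gamma\zeta)|\le\arcsin\gamma$. It follows that
$$\pi\omega\ge\vartheta\ge(2-o(1))\sqrt{1-\gamma^2}=(4-o(1))\sqrt{r/R}.\qquad\square$$

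**Remark 2.4** *All results below remain valid, with the same proofs, if one restricts to problems with all $\psi_j\ge0$ and replaces $\Sigma_d$, $E_d$ and $\omega$ by their nonnegative versions. In particular, the examples then have $\psi_j\ge0$.*

The main point of the following two-constants inequality is that $\eta$ does not depend on the dimension.

**Lemma 2.5** *For every $0<\omega'<\omega$ there is $\eta\in(0,\bar\rho-1)$ with the following property. Let $J\ge1$ and let $G$ be a holomorphic map from $E_J$ to a Hilbert space. Suppose that $\|G\|\le m$ on $K_J$ and $\|G\|\le M$ on $\{\delta>\eta\}$, where $0<m\le M$. Then*
$$\|G(z)\|\le m^{\omega'}M^{1-\omega'},\qquad|z|\le1+\eta.$$

**Proof:** Fix $\omega''\in(\omega',\omega)$. Take $d\ge3$ so large that, for all small $\eta>0$,
$$\omega''\,\frac{\log(\bar\rho/(1+\eta))}{\log(\bar\rho/\cos(\pi/d))}\ge\omega'.\tag{2.1}$$
Let $z^0\in\mathbb C^d$ list the $d$-th roots of unity. We claim that, for $\eta$ small enough, every psh function $v$ on $E_d$ with $v\le0$ on $\{\delta>\eta\}$ and $v\le-1$ on $K_d$ satisfies $v(z^0)\le-\omega''$.

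Otherwise, take counterexamples $v_n$ for $\eta=1/n$. They are locally uniformly bounded above, so the upper semicontinuous regularization $v$ of $\limsup v_n$ is psh. It satisfies $v\le0$ and $v(z^0)\ge-\omega''$. Let $\Omega$ be the disc of radius $\bar\rho$ centered at $0$. For large $n$, Lemma 2.2 bounds $v_n$ on $\Omega^d$ by the continuous function $-\min_jh_\Omega(z_j)$. Thus $v\le-1$ on $K_d$, which contradicts the definition of $\omega$.

Fix $\eta<\min(\bar\rho-1,1-\gamma\bar\rho)$ for which the claim and (2.1) hold. Then $\|G(z)\|\le M$ for $|z|\le\bar\rho$, so we may assume $m<M$.

If $z\in\mathbb C^J$ and $|z|\le\cos(\pi/d)$, each coordinate of $z$ is a convex combination of those of $z^0$. So $z=Tz^0$ for a nonnegative matrix $T$ with row sums $1$. We have $TK_d\subset K_J$ and $T^{\top}\Sigma_J\subset\Sigma_d$, whence $\delta(Tw)\ge\delta(w)$. Applying the claim to $\log(\|G\circ T\|/M)/\log(M/m)$ gives
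$$\|G(z)\|\le M(m/M)^{\omega''},\qquad|z|\le\cos(\pi/d).$$
Hadamard's three circles theorem on complex lines through $0$, together with (2.1), concludes the proof. □

## 3 From Legendre to Taylor coefficients

In this section we assume $(\mathbf A_p)$ or $(\mathbf B_p)$ with $p<1$. Either condition implies
$$\varepsilon_J:=\Big\|\sum_{j>J}|\psi_j|/\bar a\Big\|_{L^\infty}\to0,$$
so that $u$ is continuous on $U$ for the product topology. Given $J$, we split indices as $\nu=(\nu',\nu'')$ and parameters as $z=(z',z'')$, where the first part contains the first $J$ entries. We write $\Pi(\nu):=\prod_j(1+\nu_j)$ for the number of indices $\mu\le\nu$.

**Lemma 3.1** *Let $c_\nu:=\max(\|t_\nu\|,\|u_\nu\|)$ and $\varepsilon>0$. For every large enough $J$,*
$$\sup_\nu\ c_\nu^\varepsilon\,\Pi(\nu')\,10^{|\nu''|}<\infty.$$
*In particular, $\Pi(\nu)\|t_\nu\|^\varepsilon$ is bounded.*

**Proof:** By [2, Remarks 2.1 and 3.1], any weights $\varrho_j\ge1$ with $\|\sum\varrho_j|\psi_j|/\bar a\|_{L^\infty}<1$ give
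$$c_\nu\le C\prod_j\sqrt{2\nu_j+1}\,\varrho_j^{-\nu_j}.$$
Take $\varrho_j=\bar\rho$ for $j\le J$ and $\varrho_j=2\cdot10^{1/\varepsilon}$ for $j>J$. This is allowed for large $J$, because $\varepsilon_J\to0$. We obtain $c_\nu\le C\,\Pi(\nu')\bar\rho^{-|\nu'|}10^{-|\nu''|/\varepsilon}$, and the result follows. □

**Theorem 3.2** *Let $0<q<p<1$. Assume $\mathbf{UEA}(r,R)$, one of $(\mathbf A_p)$ and $(\mathbf B_p)$, and $(\|u_\nu\|)\in\ell^q$. Then $(\|t_\nu\|)\in\ell^\tau_m$ for every $\tau>\tau^*$, with $\tau^*$ given by (1.3).*

**Proof:** Choose $0<\omega'<\omega$ and $q'\in(q,p)$ such that $1/\tau':=\omega'/q'+(1-\omega')/p$ exceeds $1/\tau$. Let $\eta$ be given by Lemma 2.5. We then take $J$ large enough for the first two steps below.

Define operators $B_j$ on $V$ by $\langle B_jv,w\rangle=\int_D\psi_j\nabla v\cdot\overline{\nabla w}$, so that $u(z)=(\mathrm{Id}+\sum z_jB_j)^{-1}t_0$. If $\|v\|=1$, then $(\langle B_jv,v\rangle)_{j\le J}\in\Sigma_J$ by (1.1). The Lax-Milgram lemma therefore gives
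$$\Big\|\Big(\mathrm{Id}+\sum_{j\le J}z_jB_j\Big)^{-1}\Big\|\le\frac1{\delta(z')},\qquad z'\in E_J.\tag{3.1}$$
Let $G_\mu(z')$ be the coefficient of $(z'')^\mu$ in the Neumann expansion of $u(z',z'')$ about $z''=0$. It is holomorphic on $E_J$, and its Taylor coefficients are the $t_{(\lambda,\mu)}$ with $\lambda\in\mathbb N_0^J$.

*Step 1: complex parameters.* We show that there are sets $S_N$ of $N$ indices such that
$$\sum_{\mu\notin S_N}\|G_\mu(z')\|^2\le CN^{-2s(p)}\quad\text{whenever }\delta(z')>\eta.\tag{3.2}$$

Under $(\mathbf A_p)$, put $\beta_j:=\|\psi_j/\bar a\|_{L^\infty}/\eta$ and require $\sum_{j>J}\beta_j^p<1$. By (3.1), $\|G_\mu(z')\|\le C\frac{|\mu|!}{\mu!}\beta^\mu$. This majorant is in $\ell^p$, since
$$\sum_\mu\Big(\frac{|\mu|!}{\mu!}\beta^\mu\Big)^p\le\sum_{k\ge0}\Big(\sum_{j>J}\beta_j^p\Big)^k.$$
Stechkin's lemma gives (3.2).

Under $(\mathbf B_p)$, rescale the weights so that $\sum\rho_j|\psi_j|\le\eta\bar a/2$, and require $\rho_j\ge2$ for $j>J$. By (3.1), $\|u(z',z'')\|\le2\|t_0\|/\eta$ if $|z_j|\le\rho_j$ for $j>J$. Parseval's identity, in finitely many variables at a time, gives $\sum_\mu\rho^{2\mu}\|G_\mu(z')\|^2\le C$. Moreover
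$$\sum_\mu\rho^{-\mu/s(p)}=\prod_{j>J}\big(1-\rho_j^{-1/s(p)}\big)^{-1}<\infty.$$
Thus (3.2) holds when $S_N$ indexes the $N$ largest $\rho^{-\mu}$.

*Step 2: real parameters.* The univariate polynomial $L_k$ is bounded by $1+k$ on $[-1,1]$. The absolute values of its monomial coefficients have sum $|L_k(i)|\le\sqrt{2k+1}(1+\sqrt2)^k\le5^k$. Lemma 3.1 with $\varepsilon=q'-q$ gives
$$\sum_\nu\Pi(\nu')10^{|\nu''|}\|u_\nu\|^{q'}<\infty.\tag{3.3}$$
In particular, the Legendre series converges uniformly on $U$ to $u$, and it remains absolutely convergent when each $L_{\nu''}$ is expanded into its at most $2^{|\nu''|}$ monomials. Collecting the coefficient of $(y'')^\mu$ and using $q'<1$, we find that $\sum_\mu\sup_{K_J}\|G_\mu\|^{q'}$ is bounded by the sum in (3.3). Hence there are sets $S_N'$ of $N$ indices with
$$\sum_{\mu\notin S'_N}\|G_\mu(y')\|^2\le CN^{-2s(q')},\qquad y'\in K_J.\tag{3.4}$$

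*Step 3: interpolation.* Take the same constant in (3.2) and (3.4), and apply Lemma 2.5 to finite subfamilies of $(G_\mu)_{\mu\notin S_N\cup S_N'}$. This bounds $\sum_{\mu\notin S_N\cup S'_N}\|G_\mu(z')\|^2$ by $CN^{-2s(\tau')}$ for $|z'|\le1+\eta$. Parseval's identity then gives
$$\sum_{\mu\notin S_N\cup S_N'}T_\mu^2\le CN^{-2s(\tau')},\qquad T_\mu^2:=\sum_\lambda(1+\eta)^{2|\lambda|}\|t_{(\lambda,\mu)}\|^2<\infty.$$
Fix $\tau''\in(\tau',\tau)$. Then $(T_\mu)\in\ell^{\tau''}$. Since $\|t_{(\lambda,\mu)}\|\le(1+\eta)^{-|\lambda|}T_\mu$, also $(\|t_\nu\|)\in\ell^{\tau''}$. Finally, Lemma 3.1 yields
$$\sum_\nu\sup_{\mu\ge\nu}\|t_\mu\|^\tau\le\sum_\mu\Pi(\mu)\|t_\mu\|^\tau\le C\sum_\mu\|t_\mu\|^{\tau''}<\infty.\qquad\square$$

We now recall what we need from [3]. Lemma 3.2 of that paper and (1.2) give
$$\sigma(\Lambda_n)\le\frac{R+r}{2r}\,e(\mathcal M_n),\qquad\sigma(\Lambda_{n+1})\le\Big(1-\frac{2\theta r}{R+r}\Big)\sigma(\Lambda_n).\tag{3.5}$$
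The proofs of Theorem 4.1 and Corollary 4.2 in [3] use only (3.5), membership of $(\|t_\nu\|)$ in $\ell^\tau_m$, and convergence of the Taylor series to $u$. The last property follows here from absolute summability and the continuity of $u$. We obtain the following improvement of those results.

**Corollary 3.3** *Under the assumptions of Theorem 3.2, the bulk chasing algorithm satisfies, for every $\tau\in(\tau^*,1)$,*
$$\sigma(\Lambda_n)\le C(\#\Lambda_n)^{-2s(\tau)},\qquad\mathrm{err}(\Lambda_n)\le C(\#\Lambda_n)^{-(1/\tau-1)}.$$

## 4 Extremal averages

One-dimensional diffusion problems produce averages of reciprocals of affine functions, namely the Fantappiè transforms
$$g_F(z):=\frac1{|\Sigma_d|}\int_{\Sigma_d}\frac{F(b)}{1+b\cdot z}\,db.$$
We show that these special functions already saturate the exponent $\omega$. We first pass from psh to holomorphic functions by Demailly's method [6]. We then use a quantitative form of the classical link between the Fantappiè and Laplace transforms, for which see [1].

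The first step relies on the Ohsawa-Takegoshi theorem [13] in the following form. If $\Omega\subset\mathbb C^d$ is a bounded pseudoconvex domain, $\varphi$ is psh on $\Omega$ and $\varphi(w^0)>-\infty$, then there is a holomorphic function $G$ with $G(w^0)=e^{\varphi(w^0)}$ and $\int_\Omega|G|^2e^{-2\varphi}\le C$. The constant depends only on $d$ and the diameter of $\Omega$.

Below, $\mathbb T^d$ is the unit torus with its probability measure.

**Lemma 4.1** *For every $\omega'>\omega$ there are $d\ge1$ and $c>0$ such that, for each $0<\varepsilon\le1$, some real function $F=F^\varepsilon$ on $\Sigma_d$ satisfies*
$$\|F\|_{L^\infty}\le1,\qquad\sup_{K_d}|g_F|\le\varepsilon,\qquad\|g_F\|_{L^2(\mathbb T^d)}\ge c\,\varepsilon^{\omega'}.$$

**Proof:** Fix $\omega''\in(\omega,\omega')$. There are $d$, $v\in\mathcal P_d$ and $z^0$ with $|z^0|\le1$ and $v(z^0)>-\omega''$. After multiplying $v$ by a number slightly larger than $1$, we may also assume that $v\le-1$ on a neighborhood of $K_d$. Put $n:=\log(1/\varepsilon)$. All constants below are independent of $\varepsilon$.

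On $E_d$ we have $1+\gamma z_j\notin(-\infty,0]$. The change of variables $w_j=(1+\sqrt{1+\gamma z_j})^{-1}$ therefore maps $E_d$ biholomorphically onto a bounded domain, with real Jacobian at least $c(1+|z|)^{-3d}$. Applying the Ohsawa-Takegoshi theorem there to $nv$, we obtain a holomorphic function $G$ on $E_d$ with
$$|G(z^0)|\ge\varepsilon^{\omega''},\qquad\int_{E_d}|G|^2e^{-2nv}(1+|z|)^{-3d}\le C.$$
We use the mean value inequality on polydiscs of radius $\delta(z)$, and on polydiscs of a fixed small radius centered in $K_d$. This gives
$$|G(z)|\le C(1+|z|)^{2d}\delta(z)^{-d}\ \text{ on }E_d,\qquad|G|\le C\varepsilon\ \text{ on }K_d.\tag{4.1}$$

Set $k:=4d+2$, $m:=k(d+1)$ and $H(z):=G(z)\prod_j(1+\gamma z_j)^{-k}$. The Taylor coefficients of $H$ satisfy $|H_\lambda|\le C\bar\rho^{-|\lambda|}$. Consider the entire function
$$\Phi(\xi):=\sum_\lambda\frac{H_\lambda\xi^\lambda}{(|\lambda|+m-1)!}=\frac1{2\pi i}\oint\frac{e^\zeta\,G(\xi/\zeta)}{\zeta^k\prod_j(\zeta+\gamma\xi_j)^k}\,d\zeta,$$
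where the integral is over a large circle. The compact convex set $Z:=\{-b\cdot\xi:b\in\Sigma_d\}$ contains $0$ and the points $-\gamma\xi_j$, and
$$\delta(\xi/\zeta)=\mathrm{dist}(\zeta,Z)/|\zeta|.$$
We may therefore move the contour to the curve $\mathrm{dist}(\zeta,Z)=1$, whose length is at most $2\pi(1+|\xi|)$. On this curve $1\le|\zeta|\le1+|\xi|$, so (4.1) gives $|G(\xi/\zeta)|\le C(1+|\xi|)^{3d}$. The numbers $|\zeta|$ and $|\zeta+\gamma\xi_j|$ are all at least $1$, and one of them is at least $\gamma|\xi|/2$. Consequently
$$|\Phi(\xi)|\le C(1+|\xi|)^{-d-1}\exp\Big(\max_{b\in\Sigma_d}\mathrm{Re}(-b\cdot\xi)\Big).$$
By the Paley-Wiener-Schwartz theorem [9, Theorem 7.3.1], $\xi\mapsto\Phi(i\xi)$ is the Fourier transform of a distribution supported in $\Sigma_d$. This transform has $L^1(\mathbb R^d)$ norm at most $C$. Hence
$$\Phi(\xi)=\frac1{|\Sigma_d|}\int_{\Sigma_d}F(b)e^{-b\cdot\xi}\,db$$
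for a complex function $F$ with $|F|\le C$. Comparing homogeneous terms gives, for $|z|\le1$,
$$g_F(z)=\sum_\lambda\frac{|\lambda|!}{(|\lambda|+m-1)!}H_\lambda z^\lambda=\frac1{(m-2)!}\int_0^1(1-t)^{m-2}H(tz)\,dt.$$

The integral formula and (4.1) show that $|g_F|\le C\varepsilon$ on $K_d$. On the other hand, $\sum|H_\lambda|\ge|H(z^0)|\ge c\varepsilon^{\omega''}$. By the geometric decay of the $H_\lambda$, the indices with $|\lambda|\le C(1+n)$ contribute at least half of this lower bound. Some Taylor coefficient of $g_F$ thus has modulus at least
$$c(1+n)^{-d-m}\varepsilon^{\omega''}\ge c\,\varepsilon^{\omega'}.$$
The kernel of $g_F$ is real for real $z$, so both estimates persist for one of $\mathrm{Re}\,F$ and $\mathrm{Im}\,F$. Dividing by a constant finishes the proof. □

## 5 A sharp example

We begin with a one-dimensional cell problem. Fix $d$ and a Borel map $b:(0,\frac12)\to\Sigma_d$ that carries normalized Lebesgue measure to normalized Lebesgue measure. Let $F$ be bounded and real on $\Sigma_d$. For $z'\in\mathbb C^d$ and $\zeta\in\mathbb C$ with $|z'|\le\bar\rho$ and $|\zeta|\le\gamma\bar\rho$, define $1$-periodic functions of $t$ by
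$$\big(A(t),\phi(t)\big):=\begin{cases}\big(1+b(t)\cdot z',\ F(b(t))\big),&0<t<\frac12,\\ (1+\zeta,\ 0),&\frac12<t<1.\end{cases}$$
Let $g_*$ be the transform of the constant function $1$. Since $|A-1|\le\gamma\bar\rho<1$, both $1/A$ and $g_*$ are bounded and have real part at least $\frac12$. Set
$$Q(t;z',\zeta):=\frac1{A(t)\big(g_*(z')+(1+\zeta)^{-1}\big)},\qquad P(t;z',\zeta):=\frac{\phi(t)}{A(t)}-g_F(z')\,Q(t;z',\zeta).$$
Then $\int_0^1P\,dt=0$, the function $AP-\phi$ is constant in $t$, and $|P|\le C\|F\|_{L^\infty}$. The term $\phi/A$ does not depend on $\zeta$, and $Q$ does not depend on $F$. Hence
$$|P(t;z',\zeta)-P(t;z',0)|\le C|\zeta|\,|g_F(z')|.\tag{5.1}$$
On the second half of the cell we have the explicit formula
$$P(t;z',\zeta)=-\frac{g_F(z')}{1+(1+\zeta)g_*(z')},\qquad\tfrac12<t<1.\tag{5.2}$$

The next lemma places infinitely many such cells in the unit square with negligible interaction. It uses laminates, a standard device in homogenization [12].

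**Lemma 5.1** *For $j>d$, let $0<\beta_j\le\gamma$ and let $F_j$ be real with $\sum\|F_j\|_{L^\infty}^2<\infty$. Denote the corresponding cell functions by $\phi_j$ and $P_j$. There is a problem on $D=(0,1)^2$ with $\bar a=1$ and $\sum|\psi_j|\le\gamma$, in which $\psi_j=\beta_j\mathbf 1_{D_j}$ for $j>d$ with disjoint sets $D_j$, such that*
$$\nabla u(z)=\sum_{j>d}\Big(\iota_jP_j(\cdot\,;z',\beta_jz_j)+\mathcal R_j(z_1,\dots,z_j)\Big),\qquad|z|\le\bar\rho.\tag{5.3}$$
*Here $z'=(z_1,\dots,z_d)$, the $\iota_j:L^2(0,1)\to L^2(D)^2$ are isometries with orthogonal ranges, and the $\mathcal R_j$ are holomorphic with $\|\mathcal R_j\|_{L^2}\le e^{-j^2}$.*

**Proof:** We shall choose, by induction on $j$, an interval $I_j\subset(2^{-j-1},2^{-j})$, a real function $\chi_j\in C_c^\infty(I_j)$ of unit $L^2$ norm, and an integer $n_j\ge1$. On the strip $S_j:=(0,1)\times I_j$ we put
$$a(x,z):=A(n_jx_1;z',\beta_jz_j),\qquad\Theta(x):=\chi_j(x_2)\phi_j(n_jx_1).$$
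Outside the strips we put $a=1$ and $\Theta=0$. This coefficient has the required form, and $\Theta\in L^2(D)$. Define
$$\langle f,v\rangle:=\int_D\Theta\,\partial_1v,\qquad\iota_jw:=\big(\chi_j(x_2)w(n_jx_1),\,0\big).$$

Let $a^j$, $\Theta^j$ and $u^j$ refer to the problem containing only the strips up to $S_j$, with $u^d=0$. Since $P_j$ has mean zero, the function
$$w^j(x):=n_j^{-1}\chi_j(x_2)\int_0^{n_jx_1}P_j(t;z',\beta_jz_j)\,dt$$
belongs to $V$. Its gradient is $\iota_jP_j+r_j$, where $\|r_j\|_{L^2}\le C\|\chi_j'\|_{L^2}/n_j$ uniformly in $z$.

The field $a^j\iota_jP_j-(\Theta^j-\Theta^{j-1},0)$ is a constant multiple of $(\chi_j(x_2),0)$, and is therefore orthogonal to $\nabla V$. It follows that, for all $v\in V$,
$$\int_Da^j\nabla(u^j-u^{j-1}-w^j)\cdot\nabla v=-\int_{S_j}(a^j-1)\nabla u^{j-1}\cdot\nabla v-\int_Da^jr_j\cdot\nabla v.$$
Since $\mathrm{Re}\,a^j\ge1-\gamma\bar\rho$, the remainder $\mathcal R_j:=\nabla(u^j-u^{j-1})-\iota_jP_j$ satisfies
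$$\|\mathcal R_j\|_{L^2}\le C\big(\|\nabla u^{j-1}\|_{L^2(S_j)}+\|r_j\|_{L^2}\big).$$
The set $\{\nabla u^{j-1}(z):|z|\le\bar\rho\}$ is compact in $L^2$, because only finitely many parameters are involved. The first term is therefore uniformly small if $I_j$ is short. We choose $I_j$ in this way, then $\chi_j$, and then $n_j$ so large that $\|\mathcal R_j\|_{L^2}\le e^{-j^2}$.

Finally, $\|u-u^j\|\le C(\|\Theta-\Theta^j\|_{L^2}+\|(a-a^j)\nabla u\|_{L^2})\to0$, which proves (5.3). □

**Theorem 5.2** *Let $0<r<R$, $0<q<p<1$ and $0<\tau<\tau^*$. There is a problem on $(0,1)^2$ satisfying $\mathbf{UEA}(r,R)$, $(\mathbf B_p)$ and $(\|\psi_j\|_{L^\infty})\in\ell^{2p/(2-p)}$, with the following properties.*

*(i) For each $N\ge1$, some $V$-valued polynomial supported on a monotone set of at most $N$ indices approximates $u$ uniformly on $U$ within $CN^{-s(q)}$. Moreover $(\|u_\nu\|)\in\ell^q$.*

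*(ii) Every finite nonempty $\Lambda\subset\mathcal F$ satisfies $\sigma(\Lambda)\ge c(\#\Lambda)^{-2s(\tau)}$. In particular $(\|t_\nu\|)\notin\ell^\tau$.*

**Proof:** It suffices to work with $\bar a=1$, and to multiply $a$ and $f$ by $(R+r)/2$ at the end. Choose
$$s(p)<\alpha_0<\alpha<s(q)<\kappa,\qquad\omega<\omega'<1,$$
with $\alpha$, $\kappa$, $\omega'$ so close to $s(p)$, $s(q)$, $\omega$ that
$$s':=\omega'\kappa+(1-\omega')\alpha<s(\tau).$$
Take $d$ and $F^\varepsilon$ from Lemma 4.1. We apply Lemma 5.1 with $\beta_j:=\gamma j^{-\alpha_0}$ and
$$F_j:=j^{-\frac12-\alpha+\alpha_0}F^{\varepsilon}\ \text{ with }\varepsilon=j^{\alpha-\kappa}\quad(j\text{ odd}),\qquad F_j:\equiv j^{-\frac12-\kappa+\alpha_0}\quad(j\text{ even}).$$
Then $\sum\|F_j\|_{L^\infty}^2<\infty$. The conditions on the $\psi_j$ hold with $\rho_j=j^{\alpha_0}$, because the $D_j$ are disjoint and $\alpha_0>s(p)$. The transforms $g_j:=g_{F_j}$ satisfy
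$$\beta_j\sup_{K_d}|g_j|\le Cj^{-\frac12-\kappa}\quad\text{for all }j>d,\tag{5.4}$$
$$\beta_j\|g_j\|_{L^2(\mathbb T^d)}\ge cj^{-\frac12-s'}\quad\text{for odd }j,\tag{5.5}$$
$$\beta_jg_j=\gamma j^{-\frac12-\kappa}g_*\quad\text{for even }j.\tag{5.6}$$

To prove (i), let $L$ be a large integer and set
$$\ell:=\lceil\sqrt{\kappa\log L}\,\rceil\ge d,\qquad k:=\lceil\kappa\log L/\log\bar\rho\rceil.$$
Let $X(z)$ be obtained from the right side of (5.3) by setting $z_j=0$ for $j>L$ and dropping the $\mathcal R_j$ with $j>\ell$. By (5.1), (5.4) and orthogonality,
$$\sup_{y\in U}\|\nabla u(y)-X(y)\|_{L^2}\le C\Big(\sum_{j>L}j^{-1-2\kappa}\Big)^{1/2}+e^{-\ell^2}\le CL^{-\kappa}.$$
The function $X$ is bounded for $|z|\le\bar\rho$, independently of $L$. Its Taylor polynomial of total degree $k$ therefore approximates it on $U$ within $C\bar\rho^{-k}\le CL^{-\kappa}$.

This polynomial involves only indices supported in $\{1,\dots,L\}$, with $|\nu|\le k$ and at most one nonzero entry beyond position $\ell$. These indices form a monotone set of cardinality at most $(k+1)^\ell(1+Lk)=L^{1+o(1)}$. Projecting the coefficients orthogonally onto $\nabla V$, we obtain $V$-valued polynomials on monotone sets that converge uniformly at every rate below $\kappa$. On a monotone set, monomials and Legendre polynomials span the same space. The best $N$-term Legendre approximations in $L^2$ thus achieve these rates as well. Since $\kappa>s(q)$, (i) follows.

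To prove (ii), let $\mathcal F_j$ be the set of indices $\lambda+e_j$ with $\lambda$ supported in $\{1,\dots,d\}$. By Parseval's identity, $e(\mathcal F_j)$ is the mean of $\|\partial_{z_j}u(z',0)\|^2$ over $z'\in\mathbb T^d$. By (5.2),
$$\partial_\zeta P_j(t;z',0)=\frac{g_j(z')g_*(z')}{(1+g_*(z'))^2},\qquad\tfrac12<t<1,$$
and this has modulus at least $c|g_j(z')|$. Only the remainders $\mathcal R_i$ with $i\ge j$ depend on $z_j$, and by Cauchy's estimate they contribute $O(e^{-j^2})$ to the derivative. Hence (5.5) gives $e(\mathcal F_j)\ge cj^{-1-2s'}$ for all odd $j\ge j_0$, with some $j_0>d$.

The sets $\mathcal F_j$ are disjoint. A set $\Lambda$ with $N$ elements thus misses at least $N$ of the $2N$ sets $\mathcal F_j$ with $j$ odd and $j_0\le j<j_0+4N$. Therefore
$$\sigma(\Lambda)\ge c\,(\#\Lambda)^{-2s'},\tag{5.7}$$
which implies (ii). □

## 6 A lower bound for bulk chasing

Theorem 5.2 shows that no choice of index sets can improve the energy exponent of Corollary 3.3 on the class $(\mathbf B_p)$. It does not yet bound $\mathrm{err}(\Lambda_n)$ from below, since the omitted terms may cancel on $U$. We now show that the algorithm spends its effort on the odd variables and reaches the even ones too late.

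**Theorem 6.1** *The problem in Theorem 5.2 can be chosen so that, for every $0<\theta<1$ and every sequence $(\Lambda_n)$ produced by the bulk chasing algorithm,*
$$\mathrm{err}(\Lambda_n)\ge c\,(\#\Lambda_n)^{-\frac q\tau s(q)}\quad\text{for all large }n.$$
*For $q<\tau<\tau^*$, this rate is strictly below the achievable rate $s(q)$.*

**Proof:** We keep the notation of the previous proof. Take $\tau_1\in(\tau^*,1)$ and put $\varkappa:=2s'/(2-\tau_1)$. As $(\alpha,\kappa,\omega',\tau_1)$ tends to $(s(p),s(q),\omega,\tau^*)$, the number $\varkappa$ tends to $1/\tau^*$. We can therefore choose these parameters, and then $\varepsilon>0$, so that
$$\chi:=\frac{2\varkappa+2\varepsilon}{1+2\kappa}\quad\text{satisfies}\quad\varepsilon<\chi\ \text{ and }\ \kappa\chi<\frac q\tau s(q).\tag{6.1}$$
Let $N:=\#\Lambda_n$. By (3.5) and (5.7), $n\le C\log(2N)$, so $N$ is large when $n$ is large. Put $M:=\lceil N^\varepsilon\rceil$ and $L:=\lceil N^\chi\rceil$. We call an even integer $j\ge L$ a *marker*, and say that it is *active* in $\Lambda$ if $e_j\in\Lambda$. A monotone set contains no index involving an inactive marker.

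We need two observations. First, let $l<n$ and let $\mathcal X\subset\mathcal F$ satisfy $e(\mathcal X)\ge(1-\theta)e(\mathcal M_l)$. Then $e(\mathcal X)\ge c\,\sigma(\Lambda_n)\ge cN^{-2s'}$, by (3.5) and (5.7). Theorem 3.2 gives $\sum\|t_\nu\|^{\tau_1}<\infty$, so that $e(\mathcal X)\le C\max_{\nu\in\mathcal X}\|t_\nu\|^{2-\tau_1}$. Using Lemma 3.1 as well, we find, for large $N$, an index $\nu\in\mathcal X$ with
$$\|t_\nu\|^2\ge c_1N^{-2\varkappa},\qquad\Pi(\nu)\le M.\tag{6.2}$$
Here $c_1>0$ does not depend on $l$, $n$ or $\mathcal X$.

Second, let $j$ be a marker. By (5.1), (5.3) and (5.6), setting $z_j=0$ changes $u(z)$ by at most $Cj^{-1/2-\kappa}$ when $|z|\le1$. By Parseval's identity, the indices with $\nu_j\ne0$ have total energy at most $CL^{-1-2\kappa}$. For large $N$, the indices involving any of $M+1$ given markers thus have total energy at most
$$C(M+1)N^{-2\varkappa-2\varepsilon}\le c_1N^{-2\varkappa}.\tag{6.3}$$

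We claim that each step from $\Lambda_l$ to $\Lambda_{l+1}$, with $l<n$, activates at most $M$ markers. Suppose otherwise. Select $M+1$ newly activated markers, and delete from $\Lambda_{l+1}$ all indices involving one of them. The remaining set $\Lambda'$ is monotone, contains $\Lambda_l$, and has lost at least $M+1$ elements. By the minimality of $\Lambda_{l+1}$, it violates the bulk condition in (1.2). So the first observation applies to $\mathcal X=\mathcal M_l\setminus\Lambda'$.

With $\nu$ as in (6.2), set $\Lambda'':=\Lambda'\cup\{\mu:\mu\le\nu\}$. This set is monotone, and it lies in $\Lambda_l\cup\mathcal M_l$ because the latter is monotone. It has fewer elements than $\Lambda_{l+1}$, since $\Pi(\nu)\le M$. By (6.2) and (6.3), $e(\Lambda'')\ge e(\Lambda_{l+1})$. Thus $\Lambda''$ satisfies (1.2), which contradicts minimality and proves the claim.

At most $nM=o(L)$ markers are therefore active in $\Lambda_n$, so at least $L/4$ markers in $[L,2L]$ are inactive. Let $y\in U$ equal $1$ in these coordinates and $0$ in all others. The Taylor polynomial on $\Lambda_n$ takes the value $u(0)$ at $y$. For each of these markers, (5.2) and $g_*(0)=1$ give
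$$P_j(t;0,\beta_j)-P_j(t;0,0)=\frac{\beta_jg_j(0)}{2(2+\beta_j)}\ge cL^{-\frac12-\kappa},\qquad\tfrac12<t<1.$$
By (5.3) and orthogonality,
$$\mathrm{err}(\Lambda_n)\ge\|u(y)-u(0)\|\ge cL^{-\kappa}-Ce^{-L^2}.$$
The result follows from (6.1). □

To conclude, we return to the exact setting of [3]. Let $s_{\rm best}$ be the supremum of the rates $s$ such that polynomials on monotone sets of at most $N$ indices approximate $u$ uniformly within $O(N^{-s})$. Let $s_{\rm alg}$ be the supremum of the rates $s$ such that $\mathrm{err}(\Lambda_n)=O((\#\Lambda_n)^{-s})$.

**Corollary 6.2** *For every problem satisfying $\mathbf{UEA}(r,R)$ and $(\mathbf A_p)$ for some $p<1$, and for every run of the algorithm,*
$$s_{\rm alg}\ge\omega\Big(s_{\rm best}-\frac12\Big).$$
*Conversely, for every $\varepsilon>0$ there is such a problem on the unit square with $s_{\rm best}\ge1/\varepsilon$ for which every run has a finite rate $s_{\rm alg}\le(\omega+\varepsilon)s_{\rm best}$.*

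**Proof:** If $s_{\rm best}\le s(p)$, the first claim follows from the bound $s_{\rm alg}\ge1/p-1$ of [3]. Otherwise, $(\|u_\nu\|)\in\ell^q$ for every $q$ with $s(p)<s(q)<s_{\rm best}$. Corollary 3.3 then gives $s_{\rm alg}\ge1/\tau^*-1\ge\omega(s(q)-\frac12)$, and we let $s(q)$ tend to $s_{\rm best}$.

For the converse, use Theorems 5.2 and 6.1 with $p=\frac12$. These examples satisfy $(\mathbf A_{2/3})$, with $s_{\rm best}\ge s(q)$ and $s_{\rm alg}\le\frac q\tau s(q)$. Since $q/\tau^*=\omega+2q(1-\omega)$, it suffices to take $q$ small and $\tau$ close to $\tau^*$. □

**Remark 6.3** *Under $(\mathbf A_p)$ we have shown that the factor $\omega$ multiplying $1/q$ in (1.3) is optimal, but we do not claim this for the term $(1-\omega)/p$. The endpoint $\tau=\tau^*$ is left open, and we have no closed formula for $\omega$ when the $\psi_j$ may change sign. The examples use oscillatory data, and we do not know whether the same loss occurs for smooth data.*
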